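# When Kites Beat Quails: Central Bank Mandates with Heterogeneous Banks and General Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonomi and Uppal show, for identical strategic banks and uniform shocks, that society should appoint a "kite": a central banker who underweights market stability. We keep their quadratic payoffs and their selection of the best equilibrium, but allow arbitrary bank sizes, exposures of either sign, and any finite-variance shocks. If the banker's weights can be set bank by bank and no exposure is zero, every optimal banker is a kite, under both transparency and cheap talk. The remaining results concern weights proportional to size. We characterize the markets in which kites are optimal for all welfare weights and shocks; in every other market, cheap talk can make the opposite type, a "quail," optimal. We show that the optimal weight under cheap talk can be exactly zero, contrary to one claim of the original theorem. Finally, for identical banks and uniform shocks, we find the best combination of banker and communication protocol, allowing private messages and mediators. It is a kite who speaks through a public mediator.

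## 1 Introduction

> *The Fed needs to be the dog that wags the tail.*
>
> Frederic Mishkin, quoted in *The Economist* (excerpt at econlib.org/?p=46703)

A central bank that dislikes surprising markets gives large investors a way to move its policy. By positioning itself for low rates, a bank makes high rates more costly to deliver. This raises a question in the tradition of Rogoff (1985): should the central banker care less about markets than society does?

Stein and Sunderam (2018) answer yes in a model of gradualism. Bonomi and Uppal (2024), henceforth BU, answer yes when banks have market power and forward guidance is cheap talk, as in Stein (1989). Their main result (Proposition 5) says that the optimal banker is *kitish*: her weight on market stability is below society's weight $\alpha$. It also says that this weight is positive. The proof assumes identical banks, a uniform shock, and either full disclosure or a single public message. BU conjecture (footnote 16) that their results survive heterogeneous exposures, provided the average exposure is not zero. We know of no later work that removes these restrictions.

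In this paper, we determine how far the result extends. First, we prove it for all bank sizes, all nonzero exposures and all finite-variance shocks, when the mandate may weight each bank separately (Proposition 3). With identical banks the optimal mandate treats them equally, so this contains BU's kite conclusion.

Next, we require weights proportional to size. Kites are then optimal for all welfare weights and shocks if and only if an explicit function of sizes and exposures is monotone (Proposition 4). The condition holds when sizes are equal, which confirms the kite part of BU's conjecture in that case. For every unequal size distribution, it fails for some exposures with positive average. Cheap talk can then make a *quailish* banker, with weight above $\alpha$, strictly optimal.

We then show that BU's positivity claim is false under cheap talk. In their own model, for $\alpha\le 1/2$, the optimal weight is zero exactly when $\phi_2^2\le\beta\phi_1/N$. Here $\phi_1,\phi_2$ bound the two shocks, $\beta$ is the common exposure and $N$ is the number of banks. Proposition 5 extends this threshold to unequal banks with nonnegative exposures.

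Finally, we let society choose how the banker communicates. With a uniform shock and proportional weights, no protocol changes that threshold. If banks are also identical, a kite with a public mediator is optimal among all bankers and protocols (Proposition 6).

Our tools come from the cheap talk literature. Crawford and Sobel (1982) show, under a regularity condition, that a smaller bias helps the receiver, and Chen and Gordon (2015) generalize this comparison. Proposition 2 is a version for arbitrary distributions. Its proof uses a best-response step in the style of Lloyd (1982), and the discreteness of equilibria for arbitrary sources noted by Sarıtaş, Yüksel and Gezici (2017). First-order approximations for small bias are due to Dilmé (2022). Our bound on protocols adapts the envelope argument of Goltsman, Hörner, Pavlov and Squintani (2009) to several interacting receivers. Dispersion among banks acts there like the burned money of Karamychev and Visser (2017).

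## 2 Setting

There are $N\ge1$ banks. Bank $i$ has size $w_i>0$, with $\sum_i w_i=1$, and exposure $\beta_i\in\mathbb R$. The exposures are not all zero. We call $(w,\beta)$ the *market*.

At $t=0$ the central banker privately observes a shock $\omega_1$ and communicates. At $t=1$ the banks simultaneously choose positions $x_i\in\mathbb R$. At $t=2$ the banker observes the positions and an independent shock $\omega_2$, and sets the rate $r$. Both shocks have mean zero and finite variance, and $\sigma^2=\operatorname{Var}\omega_2>0$. Their distributions are otherwise arbitrary. Let $\omega=\omega_1+\omega_2$.

Bank $i$'s payoff and society's loss are
$$u_i=-\tfrac12(x_i-r)^2-\beta_i r,\qquad L=\tfrac12(1-\alpha)(r-\omega)^2+\tfrac12\alpha\sum_i w_i(r-x_i)^2,$$
where $\alpha\in(0,1)$. Before the game, society chooses a *mandate* $a\in\mathbb R_+^N$ with total weight $A=\sum_i a_i<1$. The banker then minimizes the expectation of
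$$\tfrac12(1-A)(r-\omega)^2+\tfrac12\sum_i a_i(r-x_i)^2 .$$
The mandate is *kitish* if $A<\alpha$ and *quailish* if $A>\alpha$. It is *proportional* if $a_i=Aw_i$ for all $i$. BU's model has proportional mandates, $w_i=1/N$, $\beta_i=\beta>0$ and $\omega_j\sim U(-\phi_j,\phi_j)$.

Under *transparency*, $\omega_1$ is disclosed. Under *cheap talk*, the banker sends a public message $m\in\mathbb R$ and, as in BU, the perfect Bayesian equilibrium that is best for society is played. Society minimizes $\mathcal L=2\,\mathbb E[L]$.

### 2.1 Policy Influence

Define
$$d_i=\frac{a_i\beta_i}{1-a_i},\qquad b=\frac{\sum_i a_id_i}{A(1-A)},\qquad Q=\sum_i w_id_i^2,$$
with $b=0$ when $A=0$. Also let
$$K(A)=(1-\alpha)A^2+\alpha(1-A)^2=\alpha(1-\alpha)+(A-\alpha)^2 .$$

**Proposition 1 (Investment Bias).** *Suppose the banks observe only a public message $m$. Let $Y=\mathbb E[\omega_1|m]$ and $v=\mathbb E(\omega_1-Y)^2$. In equilibrium $x_i=Y-Ab-d_i$, and*
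$$\mathcal L=K(A)(\sigma^2+v)+(1-\alpha)A^2b^2+\alpha Q.\tag{1}$$
*If $A>0$, the banker communicates so as to minimize the expectation of $(\omega_1+b-Y)^2$. If $A=0$, she is indifferent among messages.*

All proofs are in the appendix. The wedge $d_i$ is the distance that bank $i$ keeps from the expected rate in order to influence it. The wedges aggregate into the banker's bias $b$. Because $K$ is minimized at $\alpha$, any other total weight worsens the response to surprises.

## 3 Communication

By Proposition 1, guidance is a Crawford–Sobel game with bias $b$. An *equilibrium outcome* of that game is a joint law of $(\omega_1,Y)$ with two properties: $Y=\mathbb E[\omega_1|Y]$, and $Y$ is almost surely a point of its own support nearest to $\omega_1+b$. Let $V(b)$ be the infimum of $\mathbb E(\omega_1-Y)^2$ over equilibrium outcomes.

**Proposition 2 (Cheap Talk).** *For every distribution of $\omega_1$ with finite variance, the infimum is attained. The function $V$ is lower semicontinuous, $V(0)=0$, and $V(\lambda b)\le V(b)$ for all $b\in\mathbb R$ and $\lambda\in[0,1]$.*

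The loss from a mandate is therefore (1) with $v=V(b)$ under cheap talk, and with $v=0$ under transparency.

When $\omega_1\sim U(-\phi,\phi)$ and $b\neq0$, Crawford and Sobel (1982, Section 4) give
$$V(b)=\frac{\phi^2}{3P^2}+\frac{b^2(P^2-1)}{3},\tag{2}$$
where $P$ is the largest integer with $P(P-1)|b|<\phi$. This function is continuous, and $P^2|b|/\phi\to1$ as $|b|/\phi\to0$. Using this limit and the inequality $\phi^2/P^2+b^2P^2\ge2\phi|b|$, we obtain
$$V(b)+b^2\ge\tfrac23\phi|b|,\qquad \lim_{b\to0}\frac{V(b)}{|b|}=\tfrac23\phi.\tag{3}$$

## 4 The Optimal Central Banker

### 4.1 Kites in Heterogeneous Markets

Our main result lets society choose any mandate.

**Proposition 3 (Kites).** *Suppose $\beta_i\ne0$ for all $i$. For all shock distributions, and under both transparency and cheap talk, the following holds.*

*(i) An optimal mandate exists, and every optimal mandate is kitish.*

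*(ii) The optimal total weight is nondecreasing in $\sigma^2$, for any selection of optima.*

*(iii) Suppose all exposures are positive. If $w_i\ge w_j$ and $\beta_i\ge\beta_j$, with at least one strict inequality, then $a_i\le a_j$ at every optimum. If all banks are identical, every optimal mandate is proportional.*

The difficulty in (i) is that opposite exposures can offset each other. Scaling all weights down by a common factor may undo the offset, raise $|b|$ and damage communication. The proof instead shrinks the weights along a curve that keeps the banks' contributions to $b$ in fixed ratios. Part (iii) says that the mandate reverses society's ranking: larger and more exposed banks receive weakly less weight.

The hypothesis on exposures cannot be dropped. If $\beta_j=0$, placing weight $\alpha$ on bank $j$ alone gives $\mathcal L=\alpha(1-\alpha)\sigma^2$, which by (1) no kite attains.

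### 4.2 When Quails Are Optimal

From now on mandates are proportional, and optimality refers to this class. The bias becomes
$$b(A)=\frac{A}{1-A}\sum_i\frac{w_i^2\beta_i}{1-Aw_i}.$$
Call the market *monotone* if $|b(A)|$ is nondecreasing on $[0,1)$. A market is monotone if all sizes are equal, or if no two exposures have opposite signs.

Since $\sum_i w_id_i=(1-A)b$, we can rewrite (1) as
$$\mathcal L=K(A)(\sigma^2+v+b^2)+\alpha\big[Q-(1-A)^2b^2\big].\tag{4}$$
The bracket is the size-weighted variance of the $d_i$, so it is nonnegative.

**Proposition 4 (Kites or Quails).**

*(i) In a monotone market, for all $\alpha$ and all shock distributions, an optimal mandate exists and every optimal mandate is kitish. This holds under both transparency and cheap talk. Any selection of optimal weights is nondecreasing in $\alpha$ and in $\sigma^2$.*

*(ii) In any other market, there is an open interval of values of $\alpha$ with the following property. For each of them, there are uniform shocks for which an optimal mandate under cheap talk exists and every such mandate is quailish.*

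*(iii) If sizes are not all equal, there are exposures with positive simple and size-weighted averages for which the market is not monotone.*

*(iv) Under transparency, if $\alpha w_i\le3/5$ for all $i$, an optimal mandate exists and every optimal mandate is kitish, whatever the exposures.*

Parts (i) and (ii) together give a necessary and sufficient condition for the kite theorem. Part (iv) shows that, unless one bank is dominant and $\alpha$ is large, the reversal is due to communication. A higher weight can bring opposing banks into balance, and a banker who faces a balanced market has no reason to mislead it.

**Offsetting Duopoly.** Let $w=(\frac23,\frac13)$, $\beta=(-1,5)$, $\alpha=\frac13$, $\sigma^2=3$ and $\omega_1\sim U(-\phi,\phi)$. Both average exposures are positive, and
$$b(A)=\frac{A(1-2A)}{(1-A)(3-2A)(3-A)}.$$
Let $G(A)=K(A)\sigma^2+\alpha[Q-(\sum_iw_id_i)^2]$. This function is Lipschitz on $[0,1]$, with $G(0)=1$ and $G(\frac12)=\frac{11}{12}$. By (3) and (4), the cheap talk loss is at least $G(A)+\frac4{27}\phi|b(A)|$, with equality at $A=\frac12$.

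Choose $\varepsilon>0$ so that $G>G(\frac12)$ on $[0,\varepsilon]$. On $[\varepsilon,1)$ we have $|b(A)|\ge\frac29\varepsilon|A-\frac12|$. Hence, for all large $\phi$, the unique optimum is the quail $A=\frac12$. Under transparency, the same society appoints a kite, by part (iv).

### 4.3 Maximally Kitish Bankers

BU state that the optimal weight is always positive. Under transparency this is correct: a small weight $A$ brings a gain of order $A$ and distortions of order $A^2$. For cheap talk, their proof takes the derivative of the residual variance at $A=0$ to be zero. By (3), that derivative is positive, and the conclusion can fail.

Let $h=\sum_iw_i^2\beta_i$ be the exposure-weighted Herfindahl index.

**Proposition 5 (Maximal Kites).** *Suppose $\beta_i\ge0$ for all $i$, and communication is cheap talk.*

*(i) If $\omega_1$ has a positive Lipschitz density on some open interval, then $A=0$ is the unique optimum for all sufficiently small $\sigma^2$.*

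*(ii) If $\omega_1\sim U(-\phi,\phi)$ and $\alpha\le\frac12$, then $A=0$ is optimal if and only if $\sigma^2\le\phi h/3$. In that case it is the unique optimum.*

In BU's model, $h=\beta/N$ and $\sigma^2=\phi_2^2/3$, so the condition in (ii) reads $\phi_2^2\le\beta\phi_1/N$. The result is not an artifact of the banker's indifference at $A=0$. By (2) the loss is continuous there, so excluding $A=0$ would leave society with no optimum.

### 4.4 Private Messages and Mediation

A central bank can also brief banks separately or speak through intermediaries. A *protocol* is any game form, played between the observation of $\omega_1$ and the simultaneous choice of positions, in which the players exchange payoff-irrelevant messages. Messages may be public or private, may take several rounds, and may pass through a mediator who has no information of his own about the shocks. Society now chooses a proportional mandate, a protocol and an equilibrium.

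For $b\ge0$, define
$$M(b)=\begin{cases}\frac23\,b(\phi+b)&\text{if } b\le\phi,\\[2pt] \frac13\phi^2+b^2&\text{if } b\ge\phi.\end{cases}$$

**Proposition 6 (Optimal Protocols).** *Suppose $\omega_1\sim U(-\phi,\phi)$ and $\beta_i\ge0$ for all $i$.*

*(i) If $\alpha\le\frac12$, then $A=0$ is optimal if and only if $\sigma^2\le\phi h/3$, exactly as under cheap talk.*

*(ii) If banks are identical, then for every $\alpha$ the lowest achievable loss is*
$$\min_{0\le A\le\alpha}K(A)\big[\sigma^2+M(b(A))\big].$$
*It is attained with a mediator who makes one public announcement. At every optimum, the banker is kitish and all banks take the same position.*

Private messages can disperse the banks' positions. The banker dislikes dispersion, so it can make her reports credible. Relative to forecast errors, a quail dislikes dispersion more than society does, which makes this a comparatively cheap way to discipline her. Part (ii) shows that, with identical banks, this advantage never outweighs her larger bias.

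## 5 Discussion

The case for a kite does not depend on uniform shocks or identical banks. It can fail when the mandate is tied to size and banks of different sizes want rates to move in opposite directions. Bank-specific weights restore it, provided every bank has some exposure.

Our results rely on quadratic payoffs and on selecting the best equilibrium. Proposition 6 also needs a uniform shock and proportional mandates. We have not determined whether kites remain optimal across all protocols for other distributions, or for heterogeneous banks outside the zero-weight region. Nor have we revisited BU's results on banks' payoffs or repeated play.

## A Appendix: Proofs

Throughout, we write $\theta=\omega_1$. We consider only equilibria with finite loss, in which positions have finite second moments.

**Proof of Proposition 1.** At $t=2$, the banker's unique best choice is $r=(1-A)\omega+\sum_ia_ix_i$. Bank $i$'s expected payoff is then strictly concave in $x_i$. Whatever its information $\mathcal I_i$, its first-order condition is
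$$\mathbb E[r-x_i\mid\mathcal I_i]=d_i.\tag{5}$$
With public information, multiply (5) by $a_i$, sum over $i$ and use the rate rule. This gives $\mathbb E[r|m]=Y-Ab$, and so $x_i=Y-Ab-d_i$.

Writing $e=\omega-Y$, we have
$$r-\omega=-A(e+b),\qquad r-x_i=(1-A)e+d_i.$$
Since $\mathbb Ee=0$ and $\mathbb Ee^2=\sigma^2+v$, equation (1) follows. Twice the banker's loss equals $A(1-A)(e+b)^2$ plus a constant. Taking expectations over $\omega_2$ gives the last two claims. ∎

**Proof of Proposition 2.** Full revelation gives $V(0)=0$. Reflecting the distribution of $\theta$ reduces the case $b<0$ to the case $b>0$.

*Step 1: a relaxed problem.* For $b\ge0$, let $\mathcal C_b$ be the set of laws of $(\theta,Y)$ that have the given first marginal, satisfy $Y=\mathbb E[\theta|Y]$, and are such that any two support points $(t,y)$ and $(t',y')$ obey
$$(t-t')(y-y')\ge0,\qquad (y'-y)^+\,(y+y'-2t-2b)\ge0.\tag{6}$$
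The second inequality rules out profitable upward deviations only. The set $\mathcal C_b$ contains every equilibrium outcome, including babbling, and it shrinks as $b$ grows.

Take $b_n\to b$ and laws in $\mathcal C_{b_n}$. By Jensen's inequality, the variables $Y_n^2$ are uniformly integrable. So a subsequence of the laws converges weakly, and $\mathbb E(\theta-Y_n)^2$ converges to its value under the limit law. The same holds for $\mathbb E[(\theta-Y_n)f(Y_n)]$ for every bounded continuous $f$, so the limit satisfies $Y=\mathbb E[\theta|Y]$. Each support point of the limit is a limit of support points, so (6) is preserved.

Thus the minimum of $\mathbb E(\theta-Y)^2$ over $\mathcal C_b$ is attained, and it is lower semicontinuous and nondecreasing in $b$. It remains to show that, for $b>0$, a minimizer is an equilibrium outcome.

*Step 2: a minimizer is discrete.* Fix a minimizer, and let $S$ be the support of $Y$. For a support point $(t',y')$, (6) gives $\theta+b\le(Y+y')/2$ almost surely on $\{Y<y'\}$. Conditioning on $Y$ yields $Y\le y'-2b$ on that event. Such points $y'$ are dense in $S$, so distinct points of $S$ are at least $2b$ apart.

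*Step 3: let the banker best respond.* Among the points of $S\cap(-\infty,Y]$ nearest to $\theta+b$, let $Z$ be the largest. By (6), $Z$ is also nearest to $\theta+b$ in all of $S$. If $Z<Y$, then $(\theta+b-Z)^2<(\theta+b-Y)^2$, and so
$$(\theta-Z)^2<(\theta-Y)^2-2b(Y-Z)<(\theta-Y)^2.$$
Suppose that $\Pr(Z<Y)>0$. Then $\mathbb E(\theta-Z)^2<\mathbb E(\theta-Y)^2$.

For $y$ with $\Pr(Z=y)>0$, put $\gamma(y)=\mathbb E[\theta|Z=y]$. Since $\mathbb E[(\theta-y)\mathbf 1_{Y=y}]=0$,
$$\mathbb E[(\theta-y)\mathbf 1_{Z=y}]=\mathbb E[(\theta-y)\mathbf 1_{Y>y,\,Z=y}]-\mathbb E[(\theta-y)\mathbf 1_{Y=y,\,Z<y}].$$
The support contains a point $(t,y)$ with $t\ge y$, so the first inequality in (6) gives $\theta\ge y$ on $\{Y>y\}$. On $\{Y=y,\,Z<y\}$ we have $\theta+b<y$. Hence $\gamma(y)\ge y$.

*Step 4: let the banks update.* Let $I_y$ be the closed interval of states $t$ for which $y$ is a point of $S$ nearest to $t+b$. These intervals are ordered in $y$, and $\gamma(y)\in I_y$. So $\gamma$ is nondecreasing.

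If $\gamma(y')>\gamma(y)$, $t\in I_y$ and $t'\in I_{y'}$, then $y'>y$, $t\le t'$, and
$$t+b\le\frac{y+y'}2\le\frac{\gamma(y)+\gamma(y')}2.$$
By continuity, (6) holds on the support of $(\theta,\gamma(Z))$, so this law belongs to $\mathcal C_b$. Its residual variance is at most $\mathbb E(\theta-Z)^2$, which contradicts minimality.

Therefore $Z=Y$ almost surely, and the minimizer is an equilibrium outcome. To implement it, the banker announces $Y$, and banks treat any message outside $S$ as a fixed message in $S$. ∎

**Proof of Proposition 3.** To cover both regimes, set $V\equiv0$ under transparency.

(i) Let $\chi(u)=u/\sqrt{1-u}$, a smooth bijection from $[0,1)$ to $[0,\infty)$ with positive derivative. Then
$$A(1-A)\,b=\sum_i\beta_i\chi(a_i)^2.$$
Given a mandate with $A\ge\alpha$, define $a_i(t)$ for $t\in[0,1]$ by
$$\chi(a_i(t))=t\,\chi(a_i).$$
Write $A(t)$, $b(t)$, $Q(t)$ and $\mathcal L(t)$ for the associated quantities. Since $\chi(ta_i)\le t\chi(a_i)$, we have $ta_i\le a_i(t)\le a_i$. Hence $tA\le A(t)\le A$ and, for $t>0$,
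$$b(t)=\lambda(t)\,b,\qquad \lambda(t)=\frac{t^2A(1-A)}{A(t)(1-A(t))}\in(0,t].$$
By Proposition 2, $V(b(t))\le V(b)$. Also $A(t)^2b(t)^2\le A^2b^2$. Because no exposure is zero, $Q'(t)>0$ on $(0,1]$.

If $A>\alpha$, choose $t$ with $A(t)=\alpha$. Every term of (1) falls weakly and the first falls strictly.

If $A=\alpha$, then
$$\mathcal L(1)-\mathcal L(t)\ge\alpha\,[Q(1)-Q(t)]-(\alpha-A(t))^2(\sigma^2+\operatorname{Var}\theta).$$
As $t\uparrow1$, the first term is positive and of order $1-t$, while the second is $O((1-t)^2)$. So the difference is positive for $t$ near $1$.

Thus every mandate with $A\ge\alpha$ is strictly worse than some kitish mandate. On the compact set $\{A\le\alpha\}$, $b$ is continuous, including at $0$, because $|b|\le A\max_i|\beta_i|/(1-A)^2$. So $\mathcal L$ is lower semicontinuous there, and an optimum exists.

(ii) Let $A$ and $A'$ be optimal total weights at $\sigma^2<\sigma'^2$. The variance enters (1) only through $K(A)\sigma^2$. Adding the two optimality inequalities gives $K(A')\le K(A)$. Both weights are below $\alpha$, so $A'\ge A$.

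(iii) If $a_i>a_j$, exchange these two weights. This preserves $A$, weakly lowers $b$ while keeping it positive, and strictly lowers $Q$. By Proposition 2, it strictly lowers (1).

If banks are identical, replace unequal weights by their average. The functions $u^2/(1-u)$ and $u^2/(1-u)^2$ are strictly convex, so $b$ and $Q$ both fall, and so does (1). ∎

**Proof of Proposition 4.** With proportional mandates, $Q'(A)>0$ on $(0,1)$.

(i) The function $b$ is continuous and $|b|$ is nondecreasing, so $b$ never changes sign. By Proposition 2, $V(b(A))$ is nondecreasing. Hence (1) gives $\mathcal L(A)>\mathcal L(\alpha)$ for $A>\alpha$. For $A<\alpha$,
$$\mathcal L(\alpha)-\mathcal L(A)\ge\alpha[Q(\alpha)-Q(A)]-(\alpha-A)^2(\sigma^2+\operatorname{Var}\theta),$$
which is positive for $A$ near $\alpha$. Existence and monotonicity in $\sigma^2$ follow as in Proposition 3.

For monotonicity in $\alpha$, write $\mathcal L/\alpha=\frac{1-\alpha}{\alpha}R(A)+B(A)$, where
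$$R=A^2(\sigma^2+v+b^2),\qquad B=(1-A)^2(\sigma^2+v)+Q.$$
Neither function depends on $\alpha$, and $R$ is strictly increasing. If $A$ and $A'$ are optimal at $\alpha<\alpha'$, adding the optimality inequalities gives $R(A')\ge R(A)$. So $A'\ge A$.

(ii) The function $b$ is smooth, so $(b^2)'<0$ on some open interval. Fix $\alpha$ in it, and a closed subinterval $J=[\alpha-\varepsilon,\alpha+\varepsilon]$. On $J$, $|b|$ is bounded away from zero and its derivative is bounded above by a negative constant.

Let $\theta\sim U(-\phi,\phi)$, and write
$$\mathcal L(A)=\alpha(1-\alpha)\sigma^2+(A-\alpha)^2\big(\sigma^2+V(b(A))\big)+H(A),$$
where
$$H(A)=\alpha(1-\alpha)V(b(A))+(1-\alpha)A^2b(A)^2+\alpha Q(A)\ge0.$$
By (2), $V$ is piecewise smooth in $|b|$ with slope $\frac23|b|(P^2-1)$. This slope tends to infinity uniformly on $J$ as $\phi\to\infty$. Fix $\phi$ so large that $H$ has slope at most $-1$ on $J$. Then take $\omega_2$ uniform with $\varepsilon^2\sigma^2>H(\alpha)$.

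Every $A\notin J$ is strictly worse than $\alpha$, by the choice of $\sigma^2$. Every $A\in[\alpha-\varepsilon,\alpha)$ is strictly worse than $\alpha$, since $H$ decreases. For small $s>0$,
$$\mathcal L(\alpha+s)-\mathcal L(\alpha)\le-s+O(s^2)<0.$$
So the minimum is attained, and only in $(\alpha,\alpha+\varepsilon]$.

(iii) Say $w_1>w_2$. Set
$$\beta_1=-\frac{1-w_1/2}{w_1^2},\qquad \beta_2=\frac{1-w_2/2}{w_2^2},$$
and let all other exposures be zero. Then $b'(0)=(w_1-w_2)/2>0$ and $b(\frac12)=0$, so the market is not monotone. Moreover $\sum_iw_i\beta_i=1/w_2-1/w_1>0$. Finally, $\sum_i\beta_i>0$ because $u^2-u/2$ is increasing for $u\ge1$.

(iv) Let $k=\alpha/(1-\alpha)$ and $g(A)=Ab(A)=\frac A{1-A}\sum_iw_id_i(A)$. Under transparency, $\mathcal L=K\sigma^2+\alpha F$, where $F=g^2/k+Q$.

Fix $A>\alpha$, write $d_i=d_i(A)$, and set
$$q=\frac\alpha A,\qquad \rho_0=\frac{q-\alpha}{1-\alpha},\qquad \rho_i=\frac{q-\alpha w_i}{1-\alpha w_i}.$$
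All these numbers lie in $(0,1)$. Direct calculation gives
$$d_i(\alpha)=\rho_id_i,\qquad q-\rho_i=\alpha w_i(1-\rho_i),\qquad k(1-\rho_i)=\frac{\alpha(1-\rho_0)}{1-\alpha w_i},$$
and $k\sum_iw_id_i=\rho_0\,g(A)$. Hence
$$g(\alpha)=q\rho_0\,g(A)-k\sum_iw_i(1-\rho_i)\,\alpha w_i\,d_i.$$
By the Cauchy–Schwarz inequality,
$$g(\alpha)^2\le\Big[q^2\rho_0^2+(1-\rho_0)\sum_i\frac{(\alpha w_i)^3}{1-\alpha w_i}\Big]\Big[g(A)^2+k\sum_iw_i(1-\rho_i)d_i^2\Big].$$
For $0\le u\le3/5$ we have $u^3/(1-u)\le u$. So the sum in the first bracket is at most $\alpha$, and that bracket is at most $1$.

Since $Q(A)-Q(\alpha)=\sum_iw_i(1-\rho_i^2)d_i^2$, it follows that
$$F(A)-F(\alpha)\ge\sum_iw_i\rho_i(1-\rho_i)d_i^2>0.$$
Thus every $A>\alpha$ is strictly worse than $\alpha$. Now use $1-\rho_i\ge(A-\alpha)/A$ and let $A\downarrow\alpha$, to get $F'(\alpha)\ge Q(\alpha)/\alpha>0$. As $K'(\alpha)=0$, the continuous function $\mathcal L$ attains its minimum, and only in $[0,\alpha)$. ∎

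**Proof of Proposition 5.** Here $b(A)\ge hA/(1-A)$ and $\mathcal L(0)=\alpha\sigma^2$. Also $K(A)=\alpha-A(2\alpha-A)$.

(i) Let $f$ be the density on the given interval. Choose a nonzero Lipschitz function $\eta\ge0$, with Lipschitz constant $\ell$ and compact support in that interval. Then $\eta f$ is Lipschitz, and $|(\eta f)'|\le Cf$ almost everywhere for some constant $C$.

Take a best equilibrium with bias $b>0$, and let $S$ be the support of $Y$. The function $U(t)=\min_{y\in S}(t+b-y)^2$ is locally Lipschitz, and $U'(\theta)=2(\theta+b-Y)$ almost surely on the interval. Integrating by parts,
$$2\,\mathbb E[\eta(\theta)(\theta+b-Y)]=-\int(\eta f)'\,U\le C\,\mathbb EU(\theta)=C\,(V(b)+b^2).$$
Because $Y=\mathbb E[\theta|Y]$,
$$\mathbb E[\eta(\theta)(\theta-Y)]=\mathbb E[(\eta(\theta)-\eta(Y))(\theta-Y)]\ge-\ell\,V(b).$$
Therefore $V(b)+b^2\ge cb$, where $c=2\,\mathbb E\eta(\theta)/(C+2\ell)>0$ does not depend on $b$. By (4), for $A>0$,
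$$\mathcal L(A)-\mathcal L(0)>-2\alpha A\sigma^2+\alpha(1-\alpha)\,chA.$$
The right side is nonnegative when $\sigma^2\le(1-\alpha)ch/2$.

(ii) By (3) and (4),
$$\mathcal L(A)-\alpha\sigma^2\ge-A(2\alpha-A)\sigma^2+K(A)\,\frac{2\phi hA}{3(1-A)}.\tag{7}$$
The right side is positive for $A\ge2\alpha$. If $0<A<2\alpha$ and $\sigma^2\le\phi h/3$, it is at least
$$\frac{\phi hA}{3(1-A)}\big[2K(A)-(1-A)(2\alpha-A)\big]=\frac{\phi hA^2(1-2\alpha+A)}{3(1-A)}>0.$$
Conversely, $b(A)=hA+O(A^2)$ and $Q=O(A^2)$. So (3) gives
$$\mathcal L(A)-\mathcal L(0)=2\alpha A\,(\phi h/3-\sigma^2)+o(A).$$
This is negative for small $A>0$ when $\sigma^2>\phi h/3$. ∎

**Proof of Proposition 6.** If $A=0$, then $r=\omega$ and $\mathcal L\ge\alpha\sigma^2$. Equality holds exactly when $x_i=\theta$ for all $i$, which truthful guidance achieves.

Now fix $A>0$, a protocol and an equilibrium. Let
$$\bar x=\sum_iw_ix_i,\qquad \Delta=\sum_iw_i(x_i-\bar x)^2.$$
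Since $r=(1-A)\omega+A\bar x$, twice the banker's loss is $A(1-A)(\omega-\bar x)^2+A\Delta$, and $2L=K(A)(\omega-\bar x)^2+\alpha\Delta$. Define
$$U(t)=\mathbb E\Big[(t-\bar x)^2+\frac{\Delta}{1-A}\,\Big|\,\theta=t\Big],\qquad \mu(t)=\mathbb E[\bar x\mid\theta=t],$$
and put $\bar U=\mathbb EU(\theta)$ and $z=\mathbb E[\theta(\theta-\bar x)]$.

*Step 1: the banks' incentives.* Averaging (5) gives $\mathbb E\bar x=-b$, and hence $\mathbb Er=-Ab$. Equation (5) also gives $\mathbb E[x_i(r-x_i)]=d_i(\mathbb Er-d_i)$. Average this with weights $w_i$, using the identity
$$\sum_iw_ix_i(r-x_i)=(1-A)\bar x(\omega-\bar x)-\Delta.$$
The result is
$$(1-A)\,\mathbb E[\bar x(\theta-\bar x)]-\mathbb E\Delta=-A(1-A)b^2-Q.$$
Since $Q\ge(1-A)^2b^2$, we obtain
$$\bar U=z+Ab^2+\frac Q{1-A}\ge z+b^2.\tag{8}$$

*Step 2: the banker's incentives.* Type $t$ can imitate type $s$ throughout the protocol. So, for all $s,t\in[-\phi,\phi]$,
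$$U(t)\le U(s)+t^2-s^2-2(t-s)\mu(s).$$
It follows that $U$ is finite, $\mu$ is nondecreasing, and $U$ is Lipschitz with $U'(t)=2(t-\mu(t))$ almost everywhere. Integrating by parts against the uniform density,
$$\bar U=U(-\phi)+\mathbb E[(\phi-\theta)U'(\theta)]=U(-\phi)+2\phi b-2z.$$
Combining this with (8) gives
$$3\bar U\ge U(-\phi)+2\phi b+2b^2.$$
We always have $U(-\phi)\ge0$. If $b\ge\phi$, then $\mu(-\phi)\le\mathbb E\bar x=-b$ implies $U(-\phi)\ge(b-\phi)^2$. In both cases, $\bar U\ge M(b)$.

*Step 3: society's loss.* We have
$$\mathcal L=K(A)\sigma^2+K(A)\,\mathbb E(\theta-\bar x)^2+\alpha(1-A)\frac{\mathbb E\Delta}{1-A},$$
and $\alpha(1-A)-K(A)=A(\alpha-A)$. Therefore
$$\mathcal L\ge K(A)[\sigma^2+M(b)]+\frac{A(\alpha-A)}{1-A}\,\mathbb E\Delta\qquad\text{if }A\le\alpha,\tag{9}$$
$$\mathcal L\ge K(A)\sigma^2+\alpha(1-A)M(b)\qquad\text{if }A>\alpha.\tag{10}$$
Note that $M$ is continuously differentiable with $M'>0$, and that $M(b)/b$ increases from $\frac23\phi$.

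*Part (i).* Let $\sigma^2\le\phi h/3$. For $0<A\le\alpha$, (9) implies (7), whose right side is positive. For $A>\alpha$, (10) gives
$$\mathcal L-\alpha\sigma^2\ge-\alpha^2\sigma^2+\tfrac23\alpha\phi hA>0.$$
If instead $\sigma^2>\phi h/3$, cheap talk already improves on $A=0$, by Proposition 5.

*Part (ii).* We use the following result of Goltsman et al. (2009). In the quadratic game with state uniform on $[0,1]$ and bias $\hat b\in(0,\frac12)$, there is a mediator for whom truthful reporting and obedience form an equilibrium with residual variance $\hat b(1-\hat b)/3$.

After rescaling, this gives a public announcement with $v=b(2\phi-b)/3$ when $0<b<\phi$. When $b\ge\phi$, babbling gives $v=\phi^2/3$. In both cases $v+b^2=M(b)$. With identical banks the bracket in (4) vanishes. So, by Proposition 1, a public mediator attains
$$\Lambda(A)=K(A)[\sigma^2+M(b(A))].$$
By (9), this is the lowest possible loss for each $A\le\alpha$.

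Next, the function
$$(1-A)M(b(A))=\frac{A\beta}{N-A}\cdot\frac{M(b(A))}{b(A)}$$
is strictly increasing in $A$. So (10) gives $\mathcal L>\Lambda(\alpha)$ for every $A>\alpha$ and every protocol. Since $K'(\alpha)=0$, we also have $\Lambda'(\alpha)>0$. Every optimum therefore has $A<\alpha$.

Finally, at an optimum with $0<A<\alpha$, (9) forces $\mathbb E\Delta=0$. At an optimum with $A=0$, every bank chooses $x_i=\theta$. In either case, all banks take the same position. ∎
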